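\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\med}{\widehat{\mathrm{med}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The empirical median is optimal up to a sharp constant among monotone estimators in heteroscedastic settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent observations share a location parameter and have arbitrary scales, presented in an unknown order. The standardized noise has an even log-concave density $f$ with finite Fisher information $\mathcal I$. The empirical median is known to waste the roughly $\sqrt n$ most precise observations. We prove that so does every estimator that is nondecreasing in each observation, even if it is given the list of scales. We determine the optimal risk of such estimators to first order, uniformly over all lists of scales, for error probabilities that are not exponentially small in $n$. The asymptotic efficiency of the median in this class is always at least $4f(0)^2/\mathcal I$, which is $2/\pi$ for Gaussian noise. Equal scales are the worst case, and the efficiency tends to one when a vanishing fraction of the observations dominates. For regression with Gaussian design in dimension $C\log n\le d\le n$, we show that no nondegenerate minimization of a convex permutation-invariant function of the residuals improves on the rate of median regression, even if the function is chosen with knowledge of the data and of the true parameter.
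\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Consider observations
\[
X_i=\theta+\sigma_iZ_i,\qquad i=1,\dots,n,
\]
where $Z_1,\dots,Z_n$ are independent with density $f$. Throughout, $f$ is even, log-concave and absolutely continuous, and its Fisher information $\mathcal I=\int f'^2/f$ is finite. The Gaussian, logistic and Laplace densities qualify. We call $0<\sigma_1\le\dots\le\sigma_n$ the \emph{profile}. The observations are presented in an unknown order, and the task is to estimate $\theta$.

For real $k>0$, put
\begin{equation}\label{eq:rho}
\rho(k)=\frac{k}{\sum_{i>k}\sigma_i^{-1}},
\end{equation}
with $\rho(k)=\infty$ if $k\ge n$. For Gaussian noise, Louati~\cite{louati} showed that the error of the empirical median at confidence $1-\delta$ is described by $\rho(k)$ with $k$ of order $\sqrt{n\log(1/\delta)}$. The maximum likelihood estimator, which knows the scale of each observation, has standard deviation $(\sum_i\sigma_i^{-2})^{-1/2}$. The median therefore loses in two ways. It discards the precision of the best $\sqrt n$ observations, and it adds up the remaining $\sigma_i^{-1}$ instead of their squares. Modal and empirical Bayes procedures can do much better~\cite{cv,hss}.

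It is natural to ask whether these losses come from the crudeness of the median. One might hope to reduce them with a well-tuned Huber estimator, a trimmed mean, the Hodges--Lehmann estimator or a median of means. All of these are \emph{monotone}: increasing an observation never decreases the estimate. So are all $M$-estimators with a fixed convex loss, all nonnegative combinations of order statistics, and all compositions of such rules. Monotonicity is one of the axioms for a measure of location in Bickel and Lehmann~\cite{bl}.

We show that monotonicity alone forces both losses. Our lower bounds hold for each individual profile, and they allow the competing estimator to depend on that profile.
\begin{itemize}
\item For $e^{-cn}\le\delta\le1/4$, every monotone estimator has worst-case error at least $\rho(c\sqrt{n\log(1/\delta)})$ with probability at least $\delta$ (Corollary~\ref{cor:rate}).
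\item The optimal risk of monotone estimators is determined to first order by one signal-to-noise ratio, uniformly over profiles (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Asymptotically, this ratio exceeds that of the median by a factor of at most
\[
\kappa=\frac{\sqrt{\mathcal I}}{2f(0)} .
\]
The factor is attained at equal scales, and it drops to one under strong heteroscedasticity (Theorem~\ref{thm:compare}). We have $\kappa^2=\pi/2$, $4/3$ and $1$ for Gaussian, logistic and Laplace noise.
\item In regression with Gaussian design and $C\log n\le d\le n$, median regression has error at most $\rho(C\sqrt{nd})$ with high probability. All nondegenerate convex permutation-invariant fits, simultaneously, have error at least $\rho(c\sqrt{nd})$ (Theorem~\ref{thm:regression}).
\end{itemize}

The usual two-point method cannot give the first two results. A few very precise observations can make the laws at two values of $\theta$ almost singular, while monotone rules remain unable to tell them apart. We therefore couple the two samples so that their order statistics are \emph{ordered the wrong way}, without asking that the samples coincide.

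\paragraph{Notations}
We write $\xi_i=\sigma_iZ_i$ for the noise and $\zeta=\xi_I$ for the pooled noise, where $I$ is an independent uniform index. The variable $Z$ has density $f$, and $\Phi$ is the standard Gaussian distribution function. The empirical median $\med$ is the midpoint of the two central observations when $n$ is even. The nonincreasing rearrangement of a vector $x$ is $x^\downarrow$, and $\|\cdot\|$ is the Euclidean or the $L^2(0,1)$ norm. The constants $c,C>0$ depend only on $f$ and may change from line to line.

\paragraph{Structure of the paper}
Section~\ref{sec:main} contains the statements. Section~\ref{sec:discussion} relates them to the literature and describes their scope. The proofs are in Section~\ref{sec:proofs}.

\section{Analysis of monotone estimators: Main results}
\label{sec:main}

A measurable map $T:\R^n\to\R$ is monotone if it is nondecreasing in each coordinate. We assume neither equivariance nor permutation invariance. For a fixed profile and $t>0$, define
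\[
R(T,t)=\sup_{\theta\in\R}\max_{\pi}\ \P\big(|T(X_{\pi(1)},\dots,X_{\pi(n)})-\theta|\ge t\big),
\qquad
R_*(t)=\inf_{T\text{ monotone}}R(T,t),
\]
where $\pi$ ranges over the permutations. In the infimum, $T$ may depend on $f$, on $t$ and on the profile. The results involve the quantities
\begin{equation}\label{eq:z}
\beta(t)=\P(|\zeta|\le t),\qquad z(t)=\sqrt n\,\beta(t),\qquad
z_*(t)=\sqrt n\,\sup_\psi\frac{\E\,\psi(t+\zeta)}{\sqrt{\E\,\psi(t+\zeta)^2}} .
\end{equation}
The supremum is over odd nondecreasing $\psi$ for which the denominator is positive and finite. The choice $\psi=\sgn$ gives $z(t)$. We omit the argument $t$ when it is clear.

\subsection{Upper bound}

For a nonzero odd nondecreasing $\psi$, let $T_\psi$ be the midpoint of
\[
\sup\Big\{b:\sum_i\psi(X_i-b)>0\Big\}\quad\text{and}\quad\inf\Big\{b:\sum_i\psi(X_i-b)<0\Big\}.
\]
This convex $M$-estimator is monotone, and $T_{\sgn}=\med$.

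\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$ there is $\eta=\eta(\eps,f)>0$ with the following property. For every $n$, every profile and every $t>0$ such that $1+z^2\le\eta n$,
\[
R(\med,t)\le2\Phi\big(-(1-\eps)z+\eps\big),
\]
and there is a bounded $\psi$, depending on the profile and on $t$, such that
\[
R(T_\psi,t)\le2\Phi\big(-(1-\eps)z_*+\eps\big).
\]
\end{theorem}

\subsection{Lower bound}

The next theorem is the central result. It shows that no monotone rule does better.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $\eta=\eta(\eps,f)>0$ with the following property. For every $n$, every profile and every $t>0$ such that $1+z^2\le\eta n$,
\[
R_*(t)\ge2\Phi\big(-(1+\eps)z_*-\eps\big).
\]
\end{theorem}

\paragraph{Remark}
The condition $1+z^2\le\eta n$ excludes small samples and error probabilities that are exponentially small in $n$. It places no restriction on the ratios of the scales.

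\subsection{Optimality of the empirical median}

It remains to compare $z_*$ with $z$. Define $H:[0,\infty)\to[0,1]$ by $H(0)=0$, by $H=1$ on $[1,\infty)$, and by
\[
H\big(\P(|Z|>x)\big)=f(x)/f(0),\qquad x\ge0 .
\]
At $u=\P(|Z|>x)$ we have $H'(u)=-f'(x)/(2f(0)f(x))$ almost everywhere. Hence $H$ is continuous, nondecreasing and concave, and $\int_0^1H'^2=\kappa^2$. Put $h(a)=\int_0^aH'^2$, so that $h\le\kappa^2$ and $h(a)\to0$ as $a\to0$.

\begin{theorem}\label{thm:compare}
\begin{enumerate}
\item[(i)] For every $n$, every profile and every $t>0$,
\[
z\le z_*\le\sqrt{\kappa^2+h(2\beta)}\;z\le\sqrt2\,\kappa z .
\]
\item[(ii)] If all scales are equal to one, then $z_*/z\to\kappa$ as $t\to0$.
\item[(iii)] Consider a sequence of profiles and values of $t$, with $n\to\infty$ and $\beta\to0$. Suppose that $\sum_{i>m}\P(|\xi_i|\le t)=o(n\beta)$ for some $m=o(n)$. Then $z_*/z\to1$.
\end{enumerate}
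\end{theorem}

Part (iii) says that the median is first-order optimal among monotone estimators when a vanishing fraction of the sample accounts for almost all of $\beta$. An example is the profile $\sigma_i=i$ with $z$ fixed, for which one can take $m=\lfloor n/\log n\rfloor$.

The theorem rests on the following inequality, which holds for every profile. It bounds the mass of any window in terms of the mass of the central window of the same width.

\begin{lemma}\label{lem:window}
For all $y\ge0$ and $t>0$,
\[
\P(|\zeta-y|\le t)\le\beta(t)\,H\big(2\P(\zeta>y-t)\big).
\]
\end{lemma}

We draw two consequences. The first concerns efficiency.

\begin{corollary}\label{cor:efficiency}
For every $\eps\in(0,1)$ there is $\eta=\eta(\eps,f)>0$ such that $1+z^2\le\eta n$ implies
\[
R_*(t)\ge2\Phi\big(-(1+\eps)\kappa z-\eps\big).
\]
Moreover, fix $\delta\in(0,1)$ and $\lambda>\kappa^2$. There is $n_0=n_0(\delta,\lambda,f)$ such that the following holds for all $n\ge n_0$, all profiles and all $t>0$. If $R_*(t)\le\delta$, then the median of $N\ge\lambda n$ observations, with scales drawn independently and uniformly from the profile, is within $t$ of $\theta$ with probability at least $1-\delta$.
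\end{corollary}

By Theorems~\ref{thm:upper} and~\ref{thm:compare}(ii), the constant $\kappa$ cannot be lowered. For Gaussian noise and large $n$, the untuned median with $58\%$ more data thus matches every monotone estimator tuned to the profile. The second consequence concerns rates.

\begin{corollary}\label{cor:rate}
There are $c,C>0$ such that, for every profile and every $\delta\in[e^{-cn},1/4]$,
\[
R\Big(\med,\ \rho\big(C\sqrt{n\log(1/\delta)}\big)\Big)\le\delta\le R_*\Big(\rho\big(c\sqrt{n\log(1/\delta)}\big)\Big).
\]
\end{corollary}

\subsection{Optimality of median regression}

Now let $\theta\in\R^d$ and observe $A$ and $X=A\theta+\xi$. Here $A$ is an $n\times d$ matrix of independent standard Gaussian entries, independent of the noise $\xi=(\sigma_iZ_i)_{i\le n}$.

Call $b\in\R^d$ a \emph{convex fit} if there is a convex function $\Psi:\R^n\to\R$, invariant under permutations of the coordinates, such that
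\begin{equation}\label{eq:fit}
\Psi(X-Ab)=\min_{b'}\Psi(X-Ab')>\inf_{\R^n}\Psi .
\end{equation}
The strict inequality excludes degenerate criteria such as $\Psi=0$. For $\Psi(r)=\sum_i\ell(r_i)$, it only says that some residual does not minimize $\ell$. The definition covers convex $M$-estimation, rank regression with monotone scores, composite quantile regression and $\ell_\infty$ regression. The function $\Psi$ may be selected using $A$, $X$ and $\theta$.

\begin{theorem}\label{thm:regression}
There are $c,C>0$ such that the following holds for $n\ge2$, for $C\log n\le d\le n$ and for every profile. With probability at least $1-Ce^{-cd}$:
\begin{enumerate}
\item[(i)] every minimizer $b$ of $\|X-Ab\|_1$ satisfies $\|b-\theta\|\le\rho(C\sqrt{nd})$;
\item[(ii)] every convex fit $b$ satisfies $\|b-\theta\|\ge\rho(c\sqrt{nd})$.
\end{enumerate}
\end{theorem}

Part (ii) needs some lower bound on $d$. When $d=1$, the loss $\ell(r)=(r-a)^2$ returns $\theta$ exactly if $a$ is chosen with hindsight.

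\section{Discussion and prior work}
\label{sec:discussion}

\paragraph{Prior work}
Consistency under heterogeneity was studied by Mizera and Wellner~\cite{mw} for the median, and by Hallin and Mizera~\cite{hm} for $M$-estimators. Nonasymptotic bounds for the median are due to Xia~\cite{xia} and to Devroye, Lattanzi, Lugosi and Zhivotovskiy~\cite{dllz}. Louati~\cite{louati} obtained upper and lower bounds of the form~\eqref{eq:rho}, which are our starting point.

Another line of work builds estimators that improve on the median. It includes Chierichetti, Dasgupta, Kumar and Lattanzi~\cite{cdkl}, Pensia, Jog and Loh~\cite{pjl}, the adaptive procedure of~\cite{dllz}, Compton and Valiant~\cite{cv}, and Han, Shetty and Shkrob~\cite{hss}.

The closest results on the limits of a whole class of procedures concern convex losses. For i.i.d.\ errors with a fixed density, Feng, Kao, Xu and Samworth~\cite{fkxs} identify the smallest asymptotic variance of a convex $M$-estimator. They express it through the least concave majorant of the density quantile function. Our $z_*$ is a finite-shift analogue of their information quantity, and our use of a concave majorant follows their idea. Compton and Schramm~\cite[Theorem~4.6]{cs} study a planted regression model with $m$ noiseless observations. They show that a convex loss chosen independently of the sample fails to recover the parameter exactly when $m\le\min(c\sqrt{nd},n/2)$.

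Several of our tools are classical. Separating signs from magnitudes, and ordering sign patterns, goes back to the theory of one-sample rank tests~\cite{savage}. Comparing efficiencies through tail orderings goes back to van Zwet~\cite{vz}. We also use Tusn\'ady's coupling and Gordon's inequalities, which are stated where they are needed. Theorem~\ref{thm:upper} and Theorem~\ref{thm:regression}(i) follow standard lines; see~\cite{dns} for related regression bounds under oblivious outliers.

\paragraph{Comparison with previous results}
The lower bound of~\cite{louati} concerns one estimator. Corollary~\ref{cor:rate} proves it, with other constants, for all monotone estimators. As in~\cite{louati}, the constants also affect the number of discarded scales. Theorems~\ref{thm:upper}--\ref{thm:compare} give the sharp form of the comparison.

Compared with~\cite{fkxs}, Theorem~\ref{thm:lower} assumes no estimating equation or asymptotic linearity, and it is uniform over profiles that change with $n$. This uniformity matters, because the loss of $\sqrt n$ observations is invisible in an asymptotic variance at a fixed noise law.

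In the range $d\ge C\log n$, Theorem~\ref{thm:regression} extends the barrier of~\cite{cs} in three ways. It gives the size of the error for every profile, it allows nonseparable criteria, and it holds for all criteria on a single event. In particular, learning a convex loss from the data does not circumvent it.

\paragraph{Comparison with nonmonotone estimators}
Take Gaussian noise, with $\lfloor n^{2/5}\rfloor$ scales equal to one and the others equal to $S\ge1$. The estimator of~\cite[Theorem~1.1]{cv} has error $n^{-1/10}$ up to logarithmic factors, whatever the value of $S$. For large $n$, Corollary~\ref{cor:rate} gives error at least $cS/\sqrt n$, with probability at least $1/4$, for every monotone estimator. Any procedure with the former guarantee must therefore sometimes lower its estimate when an observation increases.

\paragraph{Extension to heavy tails}
The proofs of Lemma~\ref{lem:window}, Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Theorem~\ref{thm:compare}(i) apply unchanged when the $\sigma_i$ are independent positive random variables, independent of the $Z_i$. With Gaussian $f$, this covers samples that combine Student, Cauchy and scale-contaminated normal errors, still with $\kappa^2=\pi/2$.

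\paragraph{Limits of the results}
A location estimator with a data-driven tuning parameter need not be monotone, and Theorem~\ref{thm:lower} then says nothing about it. Theorem~\ref{thm:regression} allows such tuning, but it needs a Gaussian design and $d\ge C\log n$. It does not identify a sharp constant, and it does not cover penalties on $b$.

\section{Proofs}
\label{sec:proofs}

\paragraph{Preliminaries}
Fix $t>0$ and let $Y=t+\zeta$. For $y\ge0$, set
\[
U(y)=\P(|Y|>y),\qquad D(y)=\P(Y>y)-\P(Y<-y)=\P(|\zeta-y|\le t).
\]
The variable $V=U(|Y|)$ is uniform on $[0,1]$. Define $\Gamma(u)=\E[\sgn(Y)\ind_{V\le u}]$, so that $\Gamma(U(y))=D(y)$. The function $\Gamma$ is $1$-Lipschitz, with $\Gamma(0)=0$ and $\Gamma(1)=\beta$. It is nondecreasing because $\zeta$ has an even unimodal density. Let $\hG$ be its least concave majorant, which has the same four properties.

For an odd nondecreasing $\psi$, we have $\psi(Y)=\sgn(Y)a(V)$ almost surely, with $a$ nonnegative and nonincreasing. Conversely, each bounded such $a$ arises from $\psi(x)=\sgn(x)a(U(|x|))$. In this correspondence,
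\begin{equation}\label{eq:correspondence}
\E\,\psi(Y)=\int_0^1a\,\Gamma',\qquad\E\,\psi(Y)^2=\|a\|^2 .
\end{equation}
The following two lemmas are proved in Section~\ref{sec:elementary}.

\begin{lemma}\label{lem:majorant}
We have $z_*=\sqrt n\,\|\hG'\|$. Moreover, for all $u\in(0,1]$,
\[
\beta^2\le\int_0^1\hG'^2\le\big(\kappa^2+h(2\beta)\big)\beta^2,
\qquad
\int_0^u\hG'^2\le2\beta^2h(2u).
\]
\end{lemma}

\begin{lemma}\label{lem:rho}
For $0<k<n$, we have $\P(|Z|\le1)\,k\le n\beta(\rho(k))\le(1+2f(0))\,k$.
\end{lemma}

We also use that each map $t\mapsto\P(|\xi_i|\le t)$ is concave, and hence so is $\beta$.

\subsection{Proof of Theorem \ref{thm:upper}}

Choose $u_0\in(0,1)$ with $1-2h(2u_0)\ge(1-\eps/2)^2$. Let $a=\min(\hG',\hG'(u_0))$, using right derivatives. The function $a$ is constant on each interval where $\hG>\Gamma$. Integration by parts therefore gives $\int a\Gamma'=\int a\hG'\ge\|a\|^2$. By Lemma~\ref{lem:majorant},
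\[
\|a\|^2\ge\|\hG'\|^2-2\beta^2h(2u_0)\ge(1-\eps/2)^2\|\hG'\|^2 .
\]
Also $\sup a\le B\|a\|$ with $B=u_0^{-1/2}$. So the score $\psi$ associated with $a/\|a\|$ satisfies
\[
|\psi|\le B,\qquad\E\,\psi(Y)^2=1,\qquad m:=\sqrt n\,\E\,\psi(Y)\in[(1-\eps/2)z_*,\,z_*].
\]
The score $\psi=\sgn$ satisfies the first two conditions, with $m=z$. In both cases $m/\sqrt n\le\kappa\sqrt{2\eta}$. It suffices to show, for either score, that $R(T_\psi,t)\le2\Phi(-(1-\eps/2)m+\eps)$.

Let $S=\sum_i\psi(t+\xi_i)$. Almost surely $\psi$ is continuous at every $t+\xi_i$, and then $S>0$ implies $T_\psi>\theta-t$. By symmetry, $R(T_\psi,t)\le2\P(S\le0)$.

The means $\mu_i=\E\,\psi(t+\xi_i)$ lie in $[0,B]$ and sum to $m\sqrt n$. Hence $\operatorname{Var}S=n-\sum_i\mu_i^2\in[n/2,n]$ for small $\eta$. The Bernstein and Berry--Esseen inequalities give
\[
\P(S\le0)\le\exp\Big(-\frac{m^2}{2+2Bm/\sqrt n}\Big),
\qquad
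\P(S\le0)\le\Phi(-m)+\frac{CB}{\sqrt n}.
\]
For small $\eta$, the first bound is at most $\Phi(-(1-\eps/2)m)$ whenever $m$ exceeds some $m_0(\eps)$. Since $n\ge1/\eta$, the second is at most $\Phi(-m+\eps)$ for all $m\le m_0(\eps)$ if $\eta$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We take $\eps\le1/6$ and prove the bound with $C\eps$ in place of $\eps$, which is enough.

\paragraph{Step 1: reduction to an ordered coupling.}
Let $X^+$ and $X^-$ have the laws of the sample at $\theta=t$ and $\theta=-t$. We claim that, for every coupling of these two vectors,
\begin{equation}\label{eq:reduction}
R_*(t)\ge p:=\P\big((X^+)^\downarrow\le(X^-)^\downarrow\text{ coordinatewise}\big).
\end{equation}
Let $T$ be monotone. For $k\in\mathbb Z$, let $\varphi_k(x)$ be the fraction of permutations $\pi$ such that
\[
T\big(x_{\pi(1)}+(2k+1)t,\dots,x_{\pi(n)}+(2k+1)t\big)\ge(2k+1)t .
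\]
The function $\varphi_k$ is monotone and permutation invariant, with values in $[0,1]$. Thus $\varphi_k(X^-)+1-\varphi_k(X^+)$ is nonnegative, and it is at least one on the event in~\eqref{eq:reduction}. Its expectation is at least $p$.

At $\theta=2kt$, the disjoint events $T\ge\theta+t$ and $T<\theta-t$ give
\[
R(T,t)\ge\E\varphi_k(X^-)+1-\E\varphi_{k-1}(X^+).
\]
Averaging over $k=1,\dots,l$ yields $R(T,t)\ge p(l-1)/l$. Letting $l\to\infty$ proves~\eqref{eq:reduction}.

\paragraph{Step 2: common magnitudes.}
Let $f_i$ be the density of $t+\xi_i$. Then $f_i(y)\ge f_i(-y)$ for $y>0$. Independently for each $i$, draw a magnitude $M_i>0$ together with a type. The type is \emph{free} with sub-density $2f_i(-y)$, and \emph{forced} with sub-density $f_i(y)-f_i(-y)$.

For forced indices set $X_i^\pm=\pm M_i$. For free indices set $X_i^\pm=s_i^\pm M_i$, with signs $s_i^\pm\in\{-1,1\}$. The vectors $X^\pm$ have the required laws provided that each of $s^+$ and $s^-$ is uniformly distributed given the magnitudes and types. The joint law of $s^+$ and $s^-$ is ours to choose.

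The expected number of magnitudes above $y$ is $nU(y)$, and the expected number of forced ones is $nD(y)$. The event in~\eqref{eq:reduction} holds as soon as
\begin{equation}\label{eq:counts}
\#\{i:X_i^+>y\}\le\#\{i:X_i^->y\}\qquad\text{for all }y\ge0 .
\end{equation}
Indeed, the two samples have the same magnitudes, so~\eqref{eq:counts} also gives $\#\{i:X_i^+<-y\}\ge\#\{i:X_i^-<-y\}$. To obtain~\eqref{eq:counts}, we will offset the forced observations by free observations of larger magnitude.

\paragraph{Step 3: binning.}
Put $q=1+z^2$. We choose a large constant $K=K(\eps,f)\ge1$ first, and a small $\eta$ afterwards. Let $J$ be the largest integer with $n(1+\eps)^{-J}\ge Kq$, and put
\[
u_j=(1+\eps)^{j-J}\quad(0\le j\le J),\qquad
n_j=n(u_j-u_{j-1}),\quad x_j=K^{1/4}qj\quad(1\le j\le J).
\]
Then $nu_2\le2Kq$, so $u_2\le2K\eta<1/2$ and $J\ge3$ for small $\eta$. Choose $y_0>\dots>y_J=0$ with $U(y_j)=u_j$. Bin $j$ is the interval $(y_j,y_{j-1}]$, and it contains $n_j$ magnitudes on average.

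We have $n_j=\eps nu_j/(1+\eps)\ge\eps Kq(1+\eps)^{j-1}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:majorant},
\[
n\hG(u_j)\le z_*\sqrt{nu_j}\le\kappa\sqrt{2/K}\;nu_j .
\]
Therefore, for $K$ large enough,
\begin{equation}\label{eq:K}
n\hG(u_j)\le\eps n_j,\qquad x_j\le\eps^2n_j\quad(1\le j\le J),\qquad
\sum_{j<J}\frac{x_{j+1}^2}{n_j}\le\eps^4q .
\end{equation}
Define $\gamma_1=n\hG(u_2)$, and $\gamma_j=n(\hG(u_{j+1})-\hG(u_j))$ for $2\le j<J$. The last inequality of Lemma~\ref{lem:majorant} gives, for $\eta$ small enough,
\begin{equation}\label{eq:gamma1}
\gamma_1\le\sqrt{nu_2}\,\sqrt{2z^2h(2u_2)}\le2q\sqrt{Kh(4K\eta)}\le\eps^2q/8 .
\end{equation}

Let $N_j$ be the number of free magnitudes in bin $j$, and let $F_j$ be the number of forced magnitudes above $y_j$. Then $\E F_j=n\Gamma(u_j)$, and $\E N_j\ge(1-\eps)n_j$ by~\eqref{eq:K}. A sum of independent Bernoulli variables with mean $\mu$ exceeds $(1+\eps)\mu+x/\eps$ with probability at most $e^{-x}$. It falls below $(1-\eps)\mu-x/\eps$ with probability at most $e^{-x}$. Hence the event
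\[
\mathcal G=\Big\{N_j\ge(1-3\eps)n_j\ \text{ and }\ F_j\le(1+\eps)n\hG(u_j)+x_j/\eps\ \text{ for }1\le j\le J\Big\}
\]
fails with probability at most $2\omega$, where $\omega=\sum_je^{-x_j}\le2\exp(-K^{1/4}q)$.

Since $U(t)\ge1/2>u_1$, we have $y_1>t$. So index $i$ is forced with magnitude above $y_1$ with probability $\P(|\xi_i-y_1|\le t)\le1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and~\eqref{eq:gamma1},
\begin{equation}\label{eq:empty}
\P(F_1=0)\ge e^{-2n\Gamma(u_1)}\ge e^{-\eps^2q/4}.
\end{equation}

\paragraph{Step 4: coupling the free signs.}
Tusn\'ady's inequality~\cite{bm} states that, for each $N\ge1$, there is a function $b_N$ such that, for $G$ standard Gaussian, $b_N(G)$ is binomial with parameters $(N,1/2)$ and
\[
\big|b_N(G)-N/2-\sqrt N\,G/2\big|\le1+G^2/8 .
\]
Define the deterministic vector $a\in\R^{J-1}$ by
\[
a_j=\frac{(1+\eps)\gamma_j+2x_{j+1}/\eps}{\sqrt{(1-3\eps)n_j}} .
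\]
Independently of the magnitudes and types, take two standard Gaussian vectors $G^+,G^-$ in $\R^{J-1}$, maximally coupled so that $\P(G^-=G^++2a)=2\Phi(-\|a\|)$.

In each bin $j<J$, put the free indices in one uniformly random order. Give the sign $s_i^\pm=+1$ to the first $B_j^\pm=b_{N_j}(G_j^\pm)$ of them, with $b_0=0$, and the sign $-1$ to the others. Give each remaining free index an independent fair sign, the same in both samples. Each of $s^+$ and $s^-$ is then uniform, as required.

Suppose that $\mathcal G$ holds, that $F_1=0$, that $G^-=G^++2a$, and that $(G_j^\pm)^2\le2x_j$ for all $j<J$. The last condition fails with probability at most $2\omega$. For every $j<J$ we then have
\[
B_j^--B_j^+\ge\sqrt{N_j}\,a_j-2-x_j/2\ge(1+\eps)\gamma_j+x_{j+1}/\eps>0 .
\]
In particular, every free index that is positive in $X^+$ is positive in $X^-$. Since $F_1=0$, this proves~\eqref{eq:counts} for $y\ge y_1$. Now let $y\in[y_j,y_{j-1})$ with $2\le j\le J$. Bins $1,\dots,j-1$ lie entirely above $y$, so
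\[
\#\{i:X_i^->y\}-\#\{i:X_i^+>y\}\ge\sum_{l<j}(B_l^--B_l^+)-F_j
\ge(1+\eps)n\hG(u_j)+x_j/\eps-F_j\ge0 .
\]
Thus~\eqref{eq:counts} holds. By independence and~\eqref{eq:empty},
\begin{equation}\label{eq:p}
p\ge e^{-\eps^2q/4}\,2\Phi(-\|a\|)-4\omega .
\end{equation}

\paragraph{Step 5: conclusion.}
For $j\ge2$, the Cauchy--Schwarz inequality and $n_{j+1}=(1+\eps)n_j$ give
\[
\frac{\gamma_j^2}{n_j}\le(1+\eps)\,n\int_{u_j}^{u_{j+1}}\hG'^2 .
\]
These terms sum to at most $(1+\eps)z_*^2$. Also $\gamma_1^2/n_1\le\eps^2q$ by~\eqref{eq:gamma1}. Together with~\eqref{eq:K}, this yields
\[
\|a\|\le(1+C\eps)z_*+C\eps\sqrt q .
\]
In particular $\|a\|\le C\sqrt q$, so the first term in~\eqref{eq:p} is at least $e^{-Cq}$, with $C$ independent of $K$. For $K$ large enough, $4\omega$ is at most $1-e^{-\eps^2/4}$ times that term. Hence
\[
p\ge e^{-\eps^2q/2}\,2\Phi(-\|a\|)\ge2\Phi\big(-\|a\|-\eps\sqrt q\big),
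\]
where we used $\Phi(-x-y)\le e^{-y^2/2}\Phi(-x)$ for $x,y\ge0$. Since $\sqrt q\le1+z_*$, the theorem follows from~\eqref{eq:reduction}. \qed

\subsection{Proof of Theorem \ref{thm:compare}}

Part (i) is contained in Lemma~\ref{lem:majorant}.

For (ii), fix $u\in(0,1)$. As $t\to0$, the solution $y$ of $U(y)=u$ tends to the solution $x$ of $\P(|Z|>x)=u$. By continuity of $f$,
\[
\Gamma(u)/\beta=D(y)/\beta\to f(x)/f(0)=H(u).
\]
Let $a=\min(H',B)$ with $B>0$. This function is an integral of indicators of intervals $[0,u]$ against a finite measure. Dominated convergence therefore gives $\int a\Gamma'/\beta\to\int aH'\ge\|a\|^2$. By~\eqref{eq:correspondence}, $\liminf z_*/z\ge\|a\|$. Let $B\to\infty$ and combine with (i).

For (iii), fix $u\in(0,1)$ and take $y$ with $U(y)=u$. By concavity of $\beta$,
\[
1-u=\P(|Y|\le y)\le\beta(y+t)\le\frac{y+t}{t}\,\beta(t).
\]
Since $\beta(t)\to0$, eventually $y\ge2t$. An even unimodal density is at most $1/(2x)$ at $x>0$. Hence, for every $i$,
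\[
\P(|\xi_i-y|\le t)\le\frac{t}{y-t}\le\frac{3t}{y+t}\le\frac{3\beta(t)}{1-u}.
\]
We use this bound for $i\le m$, and $\P(|\xi_i-y|\le t)\le\P(|\xi_i|\le t)$ for $i>m$. It follows that $\Gamma(u)=D(y)=o(\beta)$.

The affine function $v\mapsto\Gamma(u)+\beta v/u$ majorizes $\Gamma$, so
\[
v\le\hG(v)/\beta\le\Gamma(u)/\beta+v/u,\qquad 0\le v\le1 .
\]
As $u<1$ is arbitrary, $\hG/\beta$ converges pointwise to the identity. By concavity, $\hG'/\beta\to1$ on $(0,1)$, and $\hG'(v)/\beta\le1/v$. Bounded convergence on $[v,1]$ and Lemma~\ref{lem:majorant} on $[0,v]$ give $\limsup z_*^2/z^2\le1+2h(2v)$. Let $v\to0$. \qed

\subsection{Proof of Theorem \ref{thm:regression}}

Let $\mathcal C$ be the set of nonincreasing unit vectors of $\R^n$. For a nonempty closed subset $\mathcal U$ of the unit sphere, write $w(\mathcal U)=\E\sup_{u\in\mathcal U}\ip ug$, with $g$ standard Gaussian. We use two known facts.

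First, the cone of nonincreasing vectors has statistical dimension $\sum_{i\le n}1/i$~\cite{almt}. Hence $w(\mathcal C)\le\sqrt{1+\log n}$.

Second, by Gordon's inequalities~\cite{gordon} and Gaussian concentration~\cite{blm}, each of the bounds
\begin{equation}\label{eq:gordon}
\min_{u\in\mathcal U}\|A^\top u\|\ge\sqrt{d-1}-w(\mathcal U)-x,
\qquad
\max_{u\in\mathcal U}\|A^\top u\|\le\sqrt d+w(\mathcal U)+x
\end{equation}
holds with probability at least $1-e^{-x^2/2}$.

The profile enters through the following lemma, proved in Section~\ref{sec:sorting}.

\begin{lemma}\label{lem:sorting}
Let $s>0$, and let $k\ge1$ be an integer with $\max(z(s)^2,\log n)\le k\le n/4$. Let $g$ be a standard Gaussian vector independent of $\xi$. With probability at least $1-Ce^{-k/4}$,
\[
\sup_{v\in\mathcal C}\ip{v}{(\xi+sg)^\downarrow-\xi^\downarrow}\le C_1s\sqrt k ,
\]
where $C_1$ depends only on $f$.
\end{lemma}

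\paragraph{Proof of (ii).}
Let $k=\lceil\alpha d\rceil$ and $s=\rho(c_1\sqrt{nd})$. Choose $\alpha$ small, then $c_1$ small, and then the constant in $d\ge C\log n$ large. By Lemma~\ref{lem:rho}, we can ensure that Lemma~\ref{lem:sorting} applies and that $C_1\sqrt k+1\le\sqrt d/4$.

By Markov's inequality, outside a set of values of $\xi$ of probability $Ce^{-k/4}$, the conclusion of Lemma~\ref{lem:sorting} has conditional probability greater than $1/2$. Fix such a $\xi$. Relabel the observations so that $\xi=\xi^\downarrow$, which does not change the laws of $A$ and $g$. Define
\[
\mathcal U=\big\{u:\ \|u\|=1,\ \ip{u^\downarrow-u}{\xi}\le s\sqrt d/4\big\}.
\]
For $u\in\mathcal U$, the rearrangement inequality gives
\[
s\ip ug=\ip u{\xi+sg}-\ip u\xi\le\ip{u^\downarrow}{(\xi+sg)^\downarrow-\xi}+s\sqrt d/4 .
\]
So $\sup_{u\in\mathcal U}\ip ug$ has median at most $C_1\sqrt k+\sqrt d/4$. It is a $1$-Lipschitz function of $g$, so its variance is at most one and its mean exceeds its median by at most one. Thus $w(\mathcal U)\le\sqrt d/2$. By~\eqref{eq:gordon}, with probability at least $1-2e^{-d/32}$,
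\begin{equation}\label{eq:event}
A^\top u\ne0\ \text{ for all }u\in\mathcal U,
\qquad
\|A^\top v\|\le3\sqrt d\ \text{ for all }v\in\mathcal C .
\end{equation}

Assume~\eqref{eq:event}. Let $b$ be a convex fit for some $\Psi$, with residual $r=\xi-A(b-\theta)$. By optimality, there is $u\in\partial\Psi(r)$ with $A^\top u=0$. The strict inequality in~\eqref{eq:fit} implies $u\ne0$. For each permuted copy $r'$ of $r$, we have $0=\Psi(r')-\Psi(r)\ge\ip u{r'-r}$. Consequently $\ip ur\ge\ip{u^\downarrow}r$. After normalizing $u$ to have norm one,
\[
\ip u\xi=\ip ur\ge\ip{u^\downarrow}{\xi}-\ip{A^\top u^\downarrow}{b-\theta}\ge\ip{u^\downarrow}\xi-3\sqrt d\,\|b-\theta\| .
\]
Since $A^\top u=0$, the vector $u$ is not in $\mathcal U$. Hence $\|b-\theta\|>s/12\ge\rho(c_1\sqrt{nd}/12)$.

\paragraph{Proof of (i).}
Let $t=\rho(C\sqrt{nd})$, which we may assume finite. Write $A_i$ for the rows of $A$, and put
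\[
L(v)=\sum_i\big(|\xi_i-\ip{A_i}v|-|\xi_i|\big).
\]
On the sphere $\|v\|=t$, the conditional mean $\bar L=\E[L(v)\mid\xi]$ does not depend on $v$. It is a sum of $n$ independent variables with values in $[0,t]$. By symmetry,
\[
\E\big(|\xi_i-x|-|\xi_i|\big)=\int_0^{|x|}\P(|\xi_i|\le y)\,dy,
\]
and by concavity this is at least $t\,\P(|\xi_i|\le t)/2$ for $|x|\ge t$. Hence $\E\bar L\ge0.15\,tn\beta(t)$. Hoeffding's inequality gives $\bar L\ge0.15\,tn\beta(t)-t\sqrt{nd}$ with probability at least $1-e^{-2d}$.

Given $\xi$, the variable $\sup_{\|v\|=t}(\bar L-L(v))$ has mean at most $4t\sqrt{nd}$, by symmetrization and contraction~\cite{blm}. It is a $t\sqrt n$-Lipschitz function of $A$. It is therefore at most $5t\sqrt{nd}$ with probability at least $1-e^{-d/2}$.

By Lemma~\ref{lem:rho}, $0.15\,n\beta(t)>6\sqrt{nd}$ when $C$ is large. On the two events above, $L$ is then positive on the sphere. Since $L$ is convex and $L(0)=0$, all its minimizers lie inside the sphere. \qed

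\subsection{Proof of Lemma \ref{lem:sorting}}
\label{sec:sorting}

Write $\beta=\beta(s)$. For $\tau\in\R$, put
\[
W(\tau)=\P(|\zeta|>|\tau|),\qquad Q(\tau)=\sum_i(1+g_i^2)\ind_{|\xi_i-\tau|\le s|g_i|}.
\]

\paragraph{Step 1: local counts.}
For $r>0$, let $m=\P(|\zeta-\tau|\le r)$. The function $H$ is subadditive, and $H(x)\le\kappa\sqrt x$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:window} thus gives
\[
m\le\beta(r)H\big(W(\tau)+2m\big)\le\beta(r)H(W(\tau))+\kappa^2\beta(r)^2+m/2 .
\]
So $m\le2\beta(r)H(W(\tau))+2\kappa^2\beta(r)^2$. We apply this with $r=s|g_1|$, for which $\beta(r)\le(1+|g_1|)\beta$. By independence, with $\zeta$ independent of $g_1$,
\[
\log\E\,e^{Q(\tau)/4}\le n\,\E\Big[e^{(1+g_1^2)/4}\ind_{|\zeta-\tau|\le s|g_1|}\Big]
\le C\big(n\beta H(W(\tau))+k\big).
\]
Conditionally on $\xi_i=\tau$, the $i$th term of $Q(\tau)$ contributes a factor $\E\,e^{(1+g_i^2)/4}<2$ to the exponential moment, and the other terms keep their laws. Markov's inequality and a union bound over the $n\le e^k$ indices show that, with probability at least $1-2e^{-k}$,
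\[
Q(\xi_i)\le C\big(n\beta H(W(\xi_i))+k\big)\qquad\text{for all }i .
\]

For $k\le l\le n/4$, the number of $\xi_i$ above the upper $2l/n$-quantile of $\zeta$ has mean $2l$. It is smaller than $l$ with probability at most $e^{-l/4}$. Otherwise $W(\xi^\downarrow_l)\le4l/n$, and this last bound is trivial for $l>n/4$. The same argument applies to the lower tail.

Now relabel so that $\xi=\xi^\downarrow$. The vector $g$ remains standard Gaussian. Put $H_0(x)=H(\min(x,1-x))$, and recall that $H(8x)\le8H(x)$. With probability at least $1-Ce^{-k/4}$, we have
\begin{equation}\label{eq:local}
Q(\xi_l)\le C\big(n\beta H_0(l/n)+k\big),\qquad k\le l\le n-k+1 ,
\end{equation}
and also, by standard Gaussian tail bounds,
\begin{equation}\label{eq:gauss}
\sum_{i\le k}g_i^2\le5k,\qquad\sum_{i>n-k}g_i^2\le5k,\qquad\sup_{v\in\mathcal C}\ip vg\le3\sqrt k .
\end{equation}
We work on this event. Since $n\beta H(k/n)\le\kappa z(s)\sqrt k\le\kappa k$, both $Q(\xi_k)$ and $Q(\xi_{n-k+1})$ are at most $Ck$.

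\paragraph{Step 2: extreme ranks.}
Let $v\in\mathcal C$ and $\Delta=(\xi+sg)^\downarrow-\xi$. Write $v=v^++v^0+v^-$, where
\[
v_i^+=(v_i-v_k)_+,\qquad v_i^-=-(v_{n-k+1}-v_i)_+,
\]
and $v^0$ is $v$ clipped to $[v_{n-k+1},v_k]$. Both $|v_k|$ and $|v_{n-k+1}|$ are at most $k^{-1/2}$. So each of the three parts has norm at most $2$.

Let $y_i=\max(\xi_i+sg_i,\xi_k)$ and $y_i'=\max(\xi_i,\xi_k)$. For $l\le k$ we have $\Delta_l\le y_l^\downarrow-y_l'$. Also $|y_i-y_i'|\le s|g_i|$, and for $i>k$ this difference vanishes unless $|\xi_i-\xi_k|\le s|g_i|$. The vector $v^+$ is nonnegative and supported on the first $k$ coordinates. Sorting is a Euclidean contraction and $y'$ is already sorted, so
\[
\ip{v^+}\Delta\le2\|y-y'\|\le2s\Big(\sum_{i\le k}g_i^2+Q(\xi_k)\Big)^{1/2}\le Cs\sqrt k .
\]
The same bound holds for $v^-$, by symmetry.

\paragraph{Step 3: central ranks.}
Let $E_l=\sum_{i\le l}(\Delta_i-sg_i)$, so that $E_n=0$. The sum of the $l$ largest entries of a vector $x$ is at most $l\tau+\sum_i(x_i-\tau)_+$, for every $\tau$. Taking $x=\xi+sg$ and $\tau=\xi_l$ gives
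\[
E_l\le\sum_{i\le l}(\xi_l-x_i)_++\sum_{i>l}(x_i-\xi_l)_+
\le\sum_i\big(s|g_i|-|\xi_i-\xi_l|\big)_+\le sQ(\xi_l).
\]
Summation by parts, \eqref{eq:local} and~\eqref{eq:gauss} now yield
\begin{align*}
\ip{v^0}\Delta&=s\ip{v^0}g+\sum_{l=k}^{n-k}(v_l-v_{l+1})E_l\\
&\le6s\sqrt k+Csk\,(v_k-v_{n-k+1})+Csn\beta\sum_{l=1}^{n-1}(v_l-v_{l+1})H_0(l/n).
\end{align*}
The second term is at most $Cs\sqrt k$. Since $H_0(0)=H_0(1)=0$, the last sum equals
\[
\sum_{l=1}^nv_l\Big(H_0\big(\tfrac ln\big)-H_0\big(\tfrac{l-1}n\big)\Big)\le\frac{\|H_0'\|}{\sqrt n}\le\frac{\sqrt2\,\kappa}{\sqrt n}.
\]
The third term is therefore at most $Csz(s)\le Cs\sqrt k$. Adding the three parts proves the lemma. \qed

\subsection{Elementary lemmas and proofs}
\label{sec:elementary}

\paragraph{Proof of Lemma \ref{lem:window}}
If $y\le t$, the right-hand side equals $\beta(t)$, and the claim follows from symmetry and unimodality. Let $y>t$. Log-concavity gives $f(x+x')f(0)\le f(x)f(x')$ for $x,x'\ge0$. So, for every $\sigma>0$,
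\[
\P(|\sigma Z-y|\le t)\le\frac{f((y-t)/\sigma)}{f(0)}\int_0^{2t/\sigma}f
\le H\big(\P(|\sigma Z|>y-t)\big)\;\P(|\sigma Z|\le t).
\]
The first factor on the right is nondecreasing in $\sigma$, and the second is nonincreasing. By Chebyshev's association inequality, the average of their product over $\sigma=\sigma_I$ is at most the product of their averages. Jensen's inequality for the concave function $H$ completes the proof. \qed

\paragraph{Proof of Lemma \ref{lem:majorant}}
We use the following observation. Let $\Gamma_1\le\Gamma_2$ be nondecreasing and absolutely continuous, both vanishing at $0$, and let $a\ge0$ be nonincreasing. Then $\int a\Gamma_1'\le\int a\Gamma_2'$, because the upper level sets of $a$ are intervals starting at $0$.

In particular $\int a\Gamma'\le\int a\hG'\le\|a\|\,\|\hG'\|$. Equality holds for $a=\hG'$, which is bounded and is constant on each interval where $\hG>\Gamma$. With~\eqref{eq:correspondence}, this gives $z_*=\sqrt n\,\|\hG'\|$. Also $\|\hG'\|\ge\int_0^1\hG'=\beta$.

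Since $2\P(\zeta>y-t)=U(y)+D(y)$, Lemma~\ref{lem:window} reads $\Gamma(u)\le\beta H(u+\Gamma(u))$. As $\Gamma(u)\le\min(u,\beta)$, we get
\[
\Gamma\le\beta H_\beta,\qquad\text{where }H_\beta(u)=H\big(u+\min(u,\beta)\big).
\]
The function $H_\beta$ is concave, so $\hG\le\beta H_\beta$. Apply the observation with $a=\hG'\ind_{[0,u]}$, and then the Cauchy--Schwarz inequality. This gives $\int_0^u\hG'^2\le\beta^2\int_0^uH_\beta'^2$. Finally, a change of variables shows that
\[
\int_0^uH_\beta'^2\le2h(2u),\qquad\int_0^1H_\beta'^2=2h(2\beta)+\big(\kappa^2-h(2\beta)\big).
\]
This proves the lemma. \qed

\paragraph{Proof of Lemma \ref{lem:rho}}
This is essentially the computation of~\cite{louati}. By unimodality,
\[
\P(|Z|\le1)\min(1,t/\sigma_i)\le\P(|\xi_i|\le t)\le\min\big(1,2f(0)t/\sigma_i\big).
\]
Take $t=\rho(k)$. The upper bound follows by splitting the sum over $i$ at $k$. For the lower bound, let $j=\lfloor k\rfloor+1$. If $\sigma_j\le t$, then $\sum_i\min(1,t/\sigma_i)\ge j>k$. Otherwise this sum is at least $t\sum_{i>k}\sigma_i^{-1}=k$. \qed

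\paragraph{Proof of Corollary \ref{cor:efficiency}}
The condition $1+z^2\le\eta n$ gives $\beta\le\sqrt\eta$. The first claim thus follows from Theorem~\ref{thm:lower}, applied with $\eps/2$, and Theorem~\ref{thm:compare}(i).

For the second claim, let $x=\Phi^{-1}(1-\delta/2)$. Choose $\eps$ so small that
\[
x':=\frac{\sqrt\lambda\,(x-\eps)}{(1+\eps)\kappa}>x .
\]
Suppose that $R_*(t)\le\delta$. If $1+z^2\le\eta n$, the first claim gives $\sqrt\lambda\,z\ge x'$. If $1+z^2>\eta n$, the same inequality holds once $n$ is large. Hence $\beta\ge x'/\sqrt N$.

The $N$ new errors are independent copies of $\zeta$. Their median has absolute value at least $t$ with probability at most $2\P(B\ge N/2)$, where $B$ is binomial with parameters $N$ and $(1-x'/\sqrt N)/2$. This bound does not depend on the profile or on $t$, and it tends to $2\Phi(-x')<\delta$ as $N\to\infty$. \qed

\paragraph{Proof of Corollary \ref{cor:rate}}
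Let $L=\log(1/\delta)\ge\log4$. Hoeffding's inequality applied to $\sum_i\sgn(t+\xi_i)$ gives $R(\med,t)\le2e^{-z^2/2}$ for all $t$. If $t=\rho(C\sqrt{nL})$ is finite, Lemma~\ref{lem:rho} gives $z\ge C\,\P(|Z|\le1)\sqrt L$, and the first inequality follows for large $C$. If $t$ is infinite, that inequality is trivial.

At $t=\rho(c\sqrt{nL})$, Lemma~\ref{lem:rho} gives $z\le c(1+2f(0))\sqrt L$. Since $1\le L\le cn$, Corollary~\ref{cor:efficiency} applies with $\eps=1/4$ when $c$ is small. Decreasing $c$ if necessary,
\[
R_*(t)\ge2\Phi\Big(-\tfrac54\kappa c\,(1+2f(0))\sqrt L-\tfrac14\Big)\ge e^{-L}
\]
for all such $L$. This is the second inequality. \qed

\end{document}
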